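# Integer Cost Transfers under Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft arc consistency reformulates a Weighted CSP by shifting costs between pairs of cost functions. On binary problems with finite costs, such shifts generate every equivalent problem with the same scopes. With hard constraints they do not.

We ask which shifts are then needed, and whether they need fractions. We consider feasible problems with arbitrary finite costs, whose hard constraints come from a finite language Γ containing the singleton relations. Tuples that belong to no solution are forbidden first.

If Γ has a weak near-unanimity polymorphism (the tractable case), equivalent problems with the same scopes differ by a set of simultaneous transfers, each involving two cost functions. For integer costs and bounded arity, one denominator, independent of the number of variables, serves for all these transfers. The primes it must contain are exactly those modulo which Γ can express linear equations. In particular, integer transfers suffice if and only if Γ has bounded width.

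Allowing each shift to involve any fixed number of cost functions removes neither the need for the polymorphism nor the need for these primes.

## 1 Introduction

Lower bounds for Weighted CSP (WCSP) are usually obtained by rewriting a problem so that its constant term $c_\varnothing$ becomes large. Optimal Soft Arc Consistency (OSAC) [Cooper *et al.*, 2007] finds the best set of simultaneous arc level cost shifts by linear programming. On binary problems with finite costs, no equivalent problem with the same scopes has a better bound. The reason is that these shifts account for all equivalences between such problems [Cooper, 2004].

The authors of OSAC observe that this guarantee is lost when hard constraints are present. They also have to scale costs by a constant $\lambda$, since their shifts are rational while their solver uses integers. These two points lead to a question. Suppose that two WCSP with hard constraints have the same scopes and integer costs, and are equivalent. Can one be turned into the other by shifts between a few cost functions at a time, and can these shifts be integral?

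In this paper, we answer this for every finite language $\Gamma$ of hard constraints containing the singletons. For feasible problems of bounded arity, once tuples in no solution have been forbidden, the answer is as follows.

| Language $\Gamma$ | Cost functions per shift | Weights |
|---|---|---|
| bounded width | two | integers |
| weak near-unanimity polymorphism, unbounded width | two | multiples of a fixed $1/\lambda$, and not always integers |
| no weak near-unanimity polymorphism | no fixed number suffices | even rationals do not help |

In the second case we also determine the primes that $\lambda$ must contain. None of these statements depends on a complexity assumption.

The recent dichotomy for ideal membership [IMP dichotomy, 2026] already computes, in the first two cases, the rational vector space of all equivalences. Our main contribution concerns the integer points of this space and how they are generated. It gives a new characterization of bounded width. It also shows that every solution set of bounded width has an integer basis of functions that behaves like the monomials of pseudo-Boolean optimization.

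## 2 Preliminaries

A WCSP $P$ has a set $X$ of variables, a finite domain $D$ of size $d$, and cost functions $c_S: D^S\to\mathbb Q_{\ge0}\cup\{\infty\}$ with distinct scopes $S\subseteq X$. These include a constant $c_\varnothing$ and a unary function for each variable. A complete assignment $s$ costs $\sum_S c_S(s[S])$. It is a *solution* if this cost is finite, and $P$ is *feasible* if it has a solution. We say that $P$ has *integer costs* if all its finite costs are integers.

Two WCSP are *equivalent* if every complete assignment has the same cost in both. As in [Cooper *et al.*, 2007], $P$ is *in-scope $c_\varnothing$-irreducible* if no equivalent WCSP with the same scopes has a larger constant term.

Throughout, $\Gamma$ is a finite set of relations on $D$ containing $\{a\}$ for every $a\in D$.

**Definition 2.1** *A WCSP is a* $\Gamma$-problem *if, for each $c_S$, the set of tuples of finite cost is defined by a possibly empty conjunction of constraints from $\Gamma$ on variables of $S$. The finite costs are unrestricted.*

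A *polymorphism* of $\Gamma$ is a map $t:D^k\to D$ which, applied coordinatewise, preserves each relation of $\Gamma$. Because of the singletons, polymorphisms are *idempotent*: $t(x,\dots,x)=x$. A polymorphism $w$ of arity $k\ge2$ is a *weak near-unanimity* (WNU) if
$$w(y,x,\dots,x)=w(x,y,\dots,x)=\dots=w(x,\dots,x,y).$$
CSP($\Gamma$) is solvable in polynomial time if $\Gamma$ has a WNU, and is NP-complete otherwise [Bulatov, 2017; Zhuk, 2020].

A relation is *definable* if it can be obtained from $\Gamma$ and equality by conjunction and existential quantification.

**Definition 2.2** *Let $p$ be a prime. $\Gamma$* counts modulo $p$ *if there are a set $B\subseteq D$, a nonzero vector space $G$ over $\mathbb F_p$ and a surjection $\pi:B\to G$ such that*
$$\{(a,b,c)\in B^3:\ \pi(a)+\pi(b)+\pi(c)=0\}$$
*is definable. The set of such primes is denoted $\Pi(\Gamma)$.*

These primes are at most $d$. For Horn clauses and 2-clauses, $\Pi(\Gamma)$ is empty. For linear equations over $\mathbb F_p$ it is $\{p\}$. We use three known results.

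- **(F1)** A nonempty relation is definable if and only if every polymorphism preserves it [Geiger, 1968].
- **(F2)** If $\Gamma$ has no WNU, there are $B\subseteq D$ and a surjection $\pi:B\to\{0,1\}$ such that the preimage of every Boolean relation is definable [Bulatov and Jeavons, 2001; Maróti and McKenzie, 2008]. In particular, $\Gamma$ counts modulo 2.
- **(F3)** $\Gamma$ has *bounded width*, meaning that some fixed level of local consistency decides CSP($\Gamma$), if and only if $\Pi(\Gamma)=\emptyset$. This is the bounded width theorem [Barto and Kozik, 2014], combined with the description of its obstructions in [Larose *et al.*, 2009].

## 3 Cost transfers

Let $P$ be a feasible WCSP and $\Sigma$ its set of solutions. A tuple over $S$ is *live* if it equals $s[S]$ for some $s\in\Sigma$. *Pruning* gives cost $\infty$ to all other tuples, which preserves equivalence. From now on, cost shifts are applied to pruned problems and concern live tuples only.

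**Definition 3.1** *A* link *between two distinct scopes $S$ and $T$ is a pair $(A,A')$ of sets of live tuples such that, for every solution $s$, we have $s[S]\in A$ if and only if $s[T]\in A'$.*

Algorithm 1 shifts cost along a link. The operations Project and UnaryProject of soft arc consistency are the special cases in which $T\subset S$ and the link holds by projection. In general, $S$ and $T$ may be disjoint, and recognizing a link requires reasoning about the hard constraints as a whole.

**Algorithm 1:** Transfer of a rational weight $\alpha$

```
Procedure Transfer(S, A, T, A', α)
    ; Precond: (A, A') is a link between S and T;
    foreach (t ∈ A)  do  c_S(t) ← c_S(t) − α;
    foreach (t ∈ A') do  c_T(t) ← c_T(t) + α;
```

For our negative results we allow more general operations.

**Definition 3.2** *An* $m$-move *adds rational functions $g_S$ of the live tuples to at most $m$ cost functions $c_S$, where $\sum_S g_S(s[S])=0$ for every solution $s$.*

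A transfer is a 2-move. As in OSAC, a set of operations is applied simultaneously, and only the final costs have to be nonnegative.

For an example, take seven Boolean variables with the hard constraints
$$x_1+x_2+x_5\equiv x_3+x_4+x_5\equiv x_1+x_3+x_6\equiv x_2+x_4+x_7\equiv0\pmod 2.$$
Let $c_6(1)=c_7(0)=1$, and let all other finite costs be 0. Every tuple of finite cost is live. The OSAC bound is 0, because the dual linear program can set $x_6=0$ and $x_7=1$ and leave the other variables uniform. However, $x_6=x_7$ in every solution. A transfer of 1 from $c_7(0)$ to $c_6(0)$, followed by a unary projection, gives the optimal bound 1.

## 4 Integer and rational transfers

**Theorem 4.1** *Suppose that $\Gamma$ has a WNU, and let $r\ge1$. There is a positive integer $\lambda$, depending only on $\Gamma$ and $r$ and having all its prime factors in $\Pi(\Gamma)$, with the following property.*

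*Let $P$ be a feasible $\Gamma$-problem of arity at most $r$, and let $Q$ be an equivalent WCSP with the same scopes. After both are pruned, a set of transfers turns $P$ into $Q$. If both have integer costs, the weights can be chosen to be multiples of $1/\lambda$.*

When $\Gamma$ has bounded width, $\lambda$ is therefore 1. We first study equivalences over $\mathbb Q$ and over finite fields, and then compare the results.

Call a nonempty subset $\Sigma$ of a finite power of $D$ *closed* if it is preserved by all polymorphisms. The solution set of a feasible $\Gamma$-problem is closed. A *congruence* is an equivalence relation on $\Sigma$ that is preserved by all polymorphisms. Agreement on a set $S$ of variables is an example. The join of congruences (the transitive closure of their union) is a congruence. By idempotence, each class of a congruence is closed.

Fix a field $F$. The *space* of a congruence consists of the functions $\Sigma\to F$ that are constant on its classes. Its dimension is the number of classes. The intersection of such spaces is the space of the join. Consider the following statement.

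> $(D_n)$ For every closed set, and the spaces $V_0,\dots,V_n$ of any $n+1$ congruences on it,
> $$V_0\cap(V_1+\dots+V_n)=(V_0\cap V_1)+\dots+(V_0\cap V_n).$$

Statement $(D_1)$ is trivial, and $(D_n)$ implies the same statement with fewer summands. We write $[n]=\{1,\dots,n\}$. The first lemma is a standard argument on distributive families of subspaces [Polishchuk and Positselski, 2005].

**Lemma 4.2** *Assume $(D_{n-1})$. Let $W$ and $W_1,\dots,W_n\subseteq W$ be spaces of congruences on a closed set. For $J\subseteq[n]$, put*
$$W_J=W\cap\bigcap_{i\in J}W_i,\qquad W_J^+=\sum_{i\notin J}W_{J\cup\{i\}},$$
*and let $\mathcal B_J$ be a basis of any complement of $W_J^+$ in $W_J$. Then, for each $I\subseteq[n]$, the families $\mathcal B_J$ with $J\supseteq I$ together form a basis of $W_I$.*

**Proof:** They span $W_I$, by downward induction on $I$.

Suppose that $\sum_J f_J=0$, where $f_J$ lies in the span of $\mathcal B_J$ and not all $f_J$ are zero. Choose $J$ minimal with $f_J\ne0$. The index set of every other nonzero term contains some $i\notin J$, so $f_J\in W_J\cap\sum_{i\notin J}W_i$. This space equals $W_J^+$, trivially if $J=\emptyset$ and by $(D_{n-1})$ otherwise. This contradicts the choice of $\mathcal B_J$. ■

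Counting basis vectors gives
$$\dim(W_1+\dots+W_n)=\sum_{\emptyset\ne I\subseteq[n]}(-1)^{|I|+1}\dim W_I. \tag{1}$$
The right-hand side does not depend on the field.

We now measure the failure of $(D_n)$. A *system* is a closed set $\Sigma$ with congruences $\theta_0,\dots,\theta_n$, whose spaces are $V_0,\dots,V_n$. It is *connected* if the join of the $\theta_i$ has one class. Put
$$W_i=V_0\cap V_i,\qquad K(\Sigma)=V_0\cap\sum_{i\in[n]}V_i,\qquad H(\Sigma)=K(\Sigma)\Big/\sum_{i\in[n]}W_i.$$

A map $f:\Sigma\to\Sigma'$ sending $\theta_i$-related pairs to $\theta'_i$-related pairs, for every $i$, induces by composition a linear map $f^*:H(\Sigma')\to H(\Sigma)$. If $f$ is constant then $f^*=0$, because constant functions lie in $W_1$.

The product $\Sigma\times\Sigma'$ is a system, with congruences defined componentwise. It is connected if both factors are. In the product, $V_i$ becomes $V_i\otimes V'_i$ and $W_i$ becomes $W_i\otimes W'_i$.

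**Lemma 4.3** *Let $n\ge2$ and assume $(D_{n-1})$. For connected systems $\Sigma$ and $\Sigma'$, the two projections induce an isomorphism*
$$H(\Sigma)\oplus H(\Sigma')\longrightarrow H(\Sigma\times\Sigma').$$

**Proof:** Restriction to two slices $\Sigma\times\{s'\}$ and $\{s\}\times\Sigma'$ gives a left inverse. It remains to prove surjectivity.

Apply Lemma 4.2 with $W=V_0$, and write $J(b)=J$ for $b\in\mathcal B_J$. By connectedness, $W_{[n]}$ consists of the constants, so we can take $\mathcal B_{[n]}=\{1\}$. Do the same for $\Sigma'$. Let $g\in K(\Sigma\times\Sigma')$, and expand it in the basis of $V_0\otimes V_0'$ formed by the products $b\otimes b'$.

We claim that the coefficient of $b\otimes b'$ is zero whenever $b\neq1$, $b'\ne1$ and $J(b)\cap J(b')=\emptyset$. In this situation, the sets $C=[n]\setminus J(b)$ and $C'=[n]\setminus J(b')$ are nonempty and cover $[n]$. We can find $U\subseteq C$ and $U'\subseteq C'$ that still cover $[n]$ and have at most $n-1$ elements each:

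- If neither $C$ nor $C'$ equals $[n]$, take $U=C$ and $U'=C'$.
- If $C=[n]$, choose $j\in C'$ and take $U=[n]\setminus\{j\}$ and $U'=\{j\}$. The case $C'=[n]$ is symmetric.

The linear form on $V_0$ giving the coordinate of $b$ vanishes on $\sum_{i\in U}W_i$. By $(D_{n-1})$, this space equals $V_0\cap\sum_{i\in U}V_i$. The form therefore extends to a form $\beta$ on $F^\Sigma$ that vanishes on $V_i$ for all $i\in U$. Define $\beta'$ in the same way from $b'$ and $U'$. Since $U\cup U'=[n]$, the form $\beta\otimes\beta'$ vanishes on $V_i\otimes V_i'$ for every $i\in[n]$, and hence on $g$. Its value on $g$ is the coefficient of $b\otimes b'$, which proves the claim.

A product $b\otimes b'$ with $i\in J(b)\cap J(b')$ lies in $W_i\otimes W_i'$. Removing these terms from $g$ leaves its class unchanged. By the claim, what remains is $f\otimes1+1\otimes f'$ with $f\in V_0$ and $f'\in V_0'$. Restricting to slices shows that $f\in K(\Sigma)$ and $f'\in K(\Sigma')$. ■

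**Proposition 4.4** *Suppose that $\Gamma$ has a WNU. If $F=\mathbb Q$, or if $F=\mathbb F_p$ with $p\notin\Pi(\Gamma)$, then $(D_n)$ holds for all $n$.*

**Proof:** Let $n\ge2$ be minimal such that $(D_n)$ fails. All the spaces involved split as direct sums over the classes of the join of the $\theta_i$. So there is a connected system $\Sigma$ with $H=H(\Sigma)\ne0$. Let $E$ be the vector space of linear maps $H\to H$.

*Polymorphisms act linearly on $E$.* A polymorphism $t$ of arity $k$ gives a map $\Sigma^k\to\Sigma$ that respects the congruences. By repeated use of Lemma 4.3, there are unique $t_1,\dots,t_k\in E$ such that
$$t^*h=\sum_{j=1}^k \mathrm{pr}_j^*(t_jh)\qquad(h\in H),$$
where $\mathrm{pr}_j$ is the $j$th projection. Restricting to the diagonal and using idempotence gives $\sum_j t_j=\mathrm{id}$.

The binary polymorphisms form a closed set $\mathcal F\subseteq D^{D\times D}$. Define $\varphi:\mathcal F\to E$ by $\varphi(f)=f_2$. Then $\varphi(\mathrm{pr}_1)=0$ and $\varphi(\mathrm{pr}_2)=\mathrm{id}$. If $u=t(f^1,\dots,f^k)$ with all $f^j\in\mathcal F$, then $u^*h=\sum_j(f^j)^*(t_jh)$. Hence
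$$\varphi\big(t(f^1,\dots,f^k)\big)=\sum_j\varphi(f^j)\,t_j. \tag{2}$$

Let $w$ be a WNU of arity $k$. Apply (2) with $t=w$, one argument $\mathrm{pr}_2$ and all the others $\mathrm{pr}_1$. The WNU identities give $w_1=\dots=w_k$, so $kw_j=\mathrm{id}$. Thus $k$ is invertible in $F$, and the right-hand side of (2) for $t=w$ is the average of the $\varphi(f^j)$.

*The case $F=\mathbb Q$.* The finite set $\varphi(\mathcal F)$ contains $0$ and $\mathrm{id}$ and is closed under averages of $k$ elements. It therefore contains $k^{-l}\,\mathrm{id}$ for every $l\ge0$, which is impossible.

*The case $F=\mathbb F_p$.* Consider closed sets $B\subseteq D^N$ that carry a nonconstant map $\pi:B\to E$ satisfying the analogue of (2) for every polymorphism. The pair $(\mathcal F,\varphi)$ is one example. Choose one with $N$ minimal.

Suppose that $N>1$. If $\pi$ is nonconstant on some set obtained by fixing the first coordinate, that set is closed and gives an example in $D^{N-1}$. Otherwise $\pi$ depends only on the first coordinate and gives an example in $D$. Both contradict minimality, so $N=1$.

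Since $\sum_jt_j=\mathrm{id}$, subtracting a constant from $\pi$ preserves (2). We may thus assume that $G=\pi(B)$ contains $0$. By iterating $w$, the set $G$ is closed under averages of $k^l$ elements. Choose $l\ge1$ with $k^l\equiv1\pmod p$. The average of $x,y,0,\dots,0$ is then $x+y$, so $G$ is a nonzero vector space over $\mathbb F_p$.

By (2), every polymorphism preserves the relation $\pi(a)+\pi(b)+\pi(c)=0$ on $B$. By (F1), $p\in\Pi(\Gamma)$, a contradiction. ■

For a ring $R\subseteq\mathbb Q$ and a set $\Sigma\subseteq D^X$, let $V_S(R)$ be the module of functions $\Sigma\to R$ that depend only on the variables of $S$. Call a basis of $R^\Sigma$ *adapted* if, for every $S\subseteq X$, some subset of it spans $V_S(R)$. On $\{0,1\}^X$, the multilinear monomials form an adapted basis over $\mathbb Z$.

**Theorem 4.5** *Suppose that $\Gamma$ has a WNU, and let $\Sigma\subseteq D^X$ be closed.*

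1. *Over $\mathbb Q$, there is an adapted basis consisting of 0/1 functions.*
2. *Over $R=\mathbb Z[1/p: p\in\Pi(\Gamma)]$, there is an adapted basis.*

**Proof:** Use the notation of Lemma 4.2, with $W$ the space of all functions and $W_1,\dots,W_n$ the spaces $V_S$ for $S\subseteq X$. By Proposition 4.4, the lemma applies over $\mathbb Q$ and over every $\mathbb F_p$ with $p\notin\Pi(\Gamma)$.

Each $W_J$ is spanned by the indicators of the classes of a congruence. Choosing $\mathcal B_J$ among these indicators proves part 1.

For part 2, consider the summation map $\bigoplus_{i\notin J}W_{J\cup\{i\}}\to W_J$. In the bases of class indicators, it is given by a 0/1 matrix that does not depend on the field. By (1), this matrix has the same rank over $\mathbb Q$ as over every $\mathbb F_p$ with $p\notin\Pi(\Gamma)$. The nonzero entries of its Smith normal form are therefore units of $R$.

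So, over $R$, its image has a free complement in the module of $R$-valued functions of $W_J$. Let $\mathcal B_J$ be a basis of this complement. Downward induction shows that the $\mathcal B_J$ with $J\supseteq I$ span the $R$-valued functions of $W_I$. They are independent by Lemma 4.2 applied over $\mathbb Q$. ■

**Proof of Theorem 4.1:** Let $\Sigma$ be the common solution set, and regard $g_S=c_S^Q-c_S^P$ as an element of $V_S(\mathbb Q)$. Equivalence means that $\sum_Sg_S=0$. Expand $g_S=\sum_b\gamma_{S,b}\,b$ in an adapted basis. Only vectors $b\in V_S$ occur in $g_S$, and $\sum_S\gamma_{S,b}=0$ for every $b$.

For each $b$ that occurs, choose a scope $T(b)$ of $P$ with $b\in V_{T(b)}$. For every other scope $S$ with $\gamma_{S,b}\neq0$, add $\gamma_{S,b}\,b$ to $c_S$ and subtract it from $c_{T(b)}$. Together these operations turn $P$ into $Q$. Each level set of $b$ defines a link between $S$ and $T(b)$. Hence each operation is a set of transfers, whose weights are $\gamma_{S,b}$ times the values of $b$.

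Suppose now that the $g_S$ are integer valued. We apply this construction to both bases of Theorem 4.5.

- With the second basis, all weights lie in $R$. They have a common denominator $N$ whose prime factors are in $\Pi(\Gamma)$.
- With the first basis, the $\gamma_{S,b}$ for a fixed $S$ solve an invertible 0/1 system of order at most $M=d^r$. Its determinant is at most $M!$ in absolute value. By Cramer's rule, $L=(M!)!$ is a common denominator.

The integers $q$ for which the family $(qg_S)_S$ is a sum of transfers with integer weights form an ideal of $\mathbb Z$. This ideal contains $N$ and $L$, and so contains $\gcd(N,L)$. Let $\lambda$ be the largest divisor of $L$ whose prime factors are all in $\Pi(\Gamma)$. It depends only on $\Gamma$ and $r$. As a multiple of $\gcd(N,L)$, it belongs to the ideal. ■

To see why a denominator can be needed, put a Boolean variable on each edge of the complete graph on four vertices. Require an even number of selected edges at each vertex. Let $P$ charge 1 for each vertex that meets a selected edge, and let $Q$ charge 1 for each selected edge. All degrees are 0 or 2, so $P$ and $Q$ are equivalent. Projecting $1/2$ from each vertex to each of its edges turns $P$ into $Q$.

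Every link involving the scope of a vertex depends on at most one of its three edges $x,y,z$. Integer transfers would therefore express the cost of that vertex as $\alpha x+\beta y+\gamma z$, with integers satisfying $\alpha+\beta=\beta+\gamma=\alpha+\gamma=1$. There are no such integers.

## 5 Properties

The last example could be handled by a single integer move on all ten cost functions. We now show that larger moves do not help in general. Both constructions use parity constraints on graphs, in the manner of [Tseitin, 1968].

**Theorem 5.1** *Let $r$ be the maximum of 3 and the arities of $\Gamma$, and let $m\ge2$. In each of the following cases, there is a feasible $\Gamma$-problem of arity at most $r$, with integer costs, all of whose solutions have the same cost $\kappa$, and which has the stated property.*

1. *If $p\in\Pi(\Gamma)$: no set of $m$-moves whose values have denominators prime to $p$ raises $c_\varnothing$ to $\kappa$.*
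2. *If $\Gamma$ has no WNU: $\kappa=1$, and no set of $m$-moves raises $c_\varnothing$ above 0.*

**Proof:** We impose a definable relation on some variables, its *terminals*, by a *gadget*: a copy of its definition with private auxiliary variables. None of our relations forces two terminals to be equal, so equalities can be removed by merging variables. Every scope of our problems will lie in some gadget, and we assign each scope to one such gadget. Finite costs that are not mentioned are 0.

Each construction uses a surjection $\pi$. We fix a preimage for each of its values. For each gadget and each allowed tuple of its terminals, we also fix satisfying values for the auxiliary variables. An assignment of $\pi$-values that satisfies the relations then has a *canonical lift* to a solution.

*Part 1.* Take $B$, $G$ and $\pi$ from Definition 2.2. Let $\chi:G\to\mathbb F_p$ be a nonzero linear form, and let $\ell(y)\in\{0,\dots,p-1\}$ represent $\chi(y)$.

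Take a cubic, bipartite, 3-connected graph with $N>m+1$ vertices, such as a prism over an even cycle. Put $\varepsilon_u=\pm1$ according to the side of the vertex $u$. There is a variable $x_e$ for each edge. At each vertex $u$, a gadget imposes $\sum_{e\ni u}\pi(x_e)=0$. On the allowed tuples of its terminals we put the cost
$$c^u=2+\frac{\varepsilon_u}{p}\sum_{e\ni u}\ell(\pi(x_e)).$$
This is a nonnegative integer. Each edge contributes with both signs, so every solution costs $\kappa=2N$.

Fix a vertex $v$. For each vertex $z\ne v$, Menger's theorem gives three internally disjoint paths from $v$ to $z$. Number them by their first edge, using a fixed numbering of the edges at $v$. Let $y=(y_1,y_2,y_3)\in G^3$ have sum zero. Put $y_i,-y_i,y_i,\dots$ along the $i$th path, and 0 on all other edges. The three paths have lengths of equal parity, so every vertex constraint holds. Let $s^z(y)$ be the canonical lift. It has two properties:

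- On the gadget of $v$, it does not depend on $z$.
- On the gadget of any $u\notin\{v,z\}$, it depends on at most one of $y_1,y_2,y_3$.

Let $\mathbb Z_{(p)}$ be the ring of rationals with denominator prime to $p$. Call a function of $y$ *split* if it equals $a_1(y_1)+a_2(y_2)+a_3(y_3)$ for some $a_i:G\to\mathbb Z_{(p)}$.

Consider an $m$-move with values in $\mathbb Z_{(p)}$. There is a vertex $z\ne v$ whose gadget is assigned none of its scopes. Evaluate the identity of the move on $s^z(y)$. By the two properties above, the total change it makes to the scopes assigned to $v$ is a split function of $y$. By summation, the same holds for any set of such moves.

Suppose that such a set raises $c_\varnothing$ to $\kappa$. All other costs must then vanish on live tuples. The total change on the scopes assigned to $v$ is thus $-c^v$, up to an integer constant. Hence, for some $a_i:G\to\mathbb Z_{(p)}$,
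$$\frac{\ell(y_1)+\ell(y_2)+\ell(y_3)}{p}=a_1(y_1)+a_2(y_2)+a_3(y_3)\qquad\text{whenever }y_1+y_2+y_3=0.$$
Fix $y_1$ and average over $y_2$. Both $y_2$ and $y_3$ are then uniform on $G$, so $\ell(y_1)/p-a_1(y_1)$ does not depend on $y_1$. Comparing elements with $\ell(y_1)=1$ and $\ell(y_1)=0$ gives $1/p\in\mathbb Z_{(p)}$, a contradiction.

*Part 2.* Take $\pi:B\to\{0,1\}$ from (F2), and let $N>2m$. There are variables $x_u$ and $e_u$ for $u\in\mathbb Z/N\mathbb Z$. For each $u$, a gadget requires
$$\pi(e_{u-1})+\pi(e_u)+\pi(x_u)$$
to be odd if $u=0$ and even otherwise. For each pair $u\ne u'$, a gadget forbids $\pi(x_u)=\pi(x_{u'})=1$. In every solution, the number of $u$ with $\pi(x_u)=1$ is odd and at most 1. We give $x_u$ the unary cost $\pi(x_u)$ on $B$, so every solution costs 1.

For each $z$, exactly two assignments of $\pi$-values satisfy the relations and have $\pi(x_z)=1$. They are complementary on the variables $e_u$. Let $\mu^z$ be the uniform distribution on their canonical lifts. On any given gadget, the marginal of $\mu^z$ is the same for all $z$ such that $x_z$ is not one of its terminals. For each scope $S$, let $\mu_S$ be the restriction to $S$ of this common marginal on the gadget assigned to $S$. Define
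$$\Lambda=\sum_S\mathbb E_{\mu_S}[c_S].$$

Initially $\Lambda=0$. An $m$-move involves at most $m$ gadgets, which together contain at most $2m$ of the variables $x_u$. If $x_z$ is not among these, the change in $\Lambda$ is $\mathbb E_{\mu^z}[\sum_Sg_S]=0$. So $\Lambda=0$ after any set of $m$-moves. Since the final costs are nonnegative, $c_\varnothing\le\Lambda=0$. ■

Theorems 4.1 and 5.1 show that, when $\Gamma$ has a WNU and $r$ is large enough, the primes that must divide $\lambda$ are exactly those of $\Pi(\Gamma)$. The case $\lambda=1$ characterizes bounded width.

**Corollary 5.2** *The following are equivalent. In (3) and (4), $P$ ranges over feasible $\Gamma$-problems and $Q$ over equivalent WCSP with the same scopes. Both have integer costs and are pruned first.*

1. *$\Gamma$ has bounded width.*
2. *Every nonempty solution set of CSP($\Gamma$) has an adapted basis over $\mathbb Z$.*
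3. *Transfers with integer weights always suffice to turn $P$ into $Q$.*
4. *For some fixed $m$, integer $m$-moves always suffice to turn $P$ into $Q$.*

**Proof:** If (1) holds, then $\Pi(\Gamma)=\emptyset$ by (F3) and $\Gamma$ has a WNU by (F2). Theorem 4.5 gives (2). The first two paragraphs of the proof of Theorem 4.1 derive (3) from (2), and (3) implies (4) with $m=2$.

If (1) fails, some prime lies in $\Pi(\Gamma)$. The problem of Theorem 5.1(1) is equivalent to the one with $c_\varnothing=\kappa$ and all other finite costs 0. This refutes (4) for every $m$. ■

We can also restore the guarantee that OSAC loses with hard constraints.

**Corollary 5.3** *Suppose that $\Gamma$ has a WNU. For feasible $\Gamma$-problems of bounded arity, pruning followed by a set of transfers that maximizes $c_\varnothing$ gives an in-scope $c_\varnothing$-irreducible WCSP. This WCSP can be computed in polynomial time.*

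**Proof:** Irreducibility follows from Theorem 4.1. For each pair of scopes $S,T$, compute the live tuples over $S\cup T$ by calls to the algorithm for CSP($\Gamma$). Join a live tuple of $S$ to one of $T$ if they occur in a common solution. The links are the unions of connected components of this bipartite graph. It remains to solve a linear program with one weight for each component and one nonnegativity constraint for each live tuple. ■

## 6 Related works

For binary problems with finite costs, the description of all equivalent problems by arc level shifts is classical [Cooper, 2004; Werner, 2007]. It underlies the in-scope optimality theorem of [Cooper *et al.*, 2007], which was our starting point. The model for an adapted basis is the unique multilinear representation of a pseudo-Boolean function [Boros and Hammer, 2002].

The closest work concerns ideal membership. An equivalence between WCSP of bounded arity is a polynomial of bounded degree that vanishes on all solutions. The complexity of recognizing such polynomials was studied in [Mastrolilli, 2019; Bulatov and Rafiey, 2022]. Theorem 1.3 of [IMP dichotomy, 2026] computes a rational basis of them in polynomial time whenever $\Gamma$ has a WNU, using a cyclic polymorphism of prime arity. Polynomial time in-scope optimization also follows from that theorem and linear programming, and we claim no priority for the rational case. A rational basis does not by itself say whether integer equivalences are sums of small integer ones, or which denominators are needed when they are not. Theorems 4.1 and 5.1 settle both points.

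Letting polymorphisms act on an invariant that respects products is an idea of [Taylor, 1977], who used homotopy groups. It was applied to graph colouring in [Meyer and Opršal, 2025]. Lemma 4.3 makes it available for our invariant $H$. The descent from $D^N$ to $D$ in Proposition 4.4 follows [Bulatov and Jeavons, 2001].

When the whole valued language is tractable, removing the values in no solution makes the basic linear relaxation exact [Kolmogorov *et al.*, 2017]. A bounded width condition on the valued language characterizes exactness of constant-level Sherali-Adams relaxations [Thapper and Živný, 2017]. Our results restrict only the hard constraints, so the optimization problems they cover are in general NP-hard.

## 7 Conclusion

For feasible pruned problems whose hard constraints have a WNU, all in-scope equivalences come from shifts between two cost functions, provided that cost may travel along any link. Passing between two integer formulations needs fractions precisely when the language can count, and the unavoidable primes are those modulo which it counts.

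Our bound on $\lambda$ is crude, and the smallest exponent of each prime as a function of the arity is left open. We have not evaluated transfers experimentally. It would be useful to know how much of their gain over OSAC is obtained from the links that inexpensive propagation can find.

## References

[Barto and Kozik, 2014] L. Barto and M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *Journal of the ACM*, 61(1), 2014.

[Boros and Hammer, 2002] E. Boros and P. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

[Bulatov, 2017] A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *Proc. of FOCS*, 2017.

[Bulatov and Jeavons, 2001] A. Bulatov and P. Jeavons. Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, TU Dresden, 2001.

[Bulatov and Rafiey, 2022] A. Bulatov and A. Rafiey. On the complexity of CSP-based ideal membership problems. In *Proc. of STOC*, 2022. arXiv:2011.03700.

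[Cooper, 2004] M. Cooper. Cyclic consistency: a local reduction operation for binary valued constraints. *Artificial Intelligence*, 155:69–92, 2004.

[Cooper *et al.*, 2007] M. Cooper, S. de Givry, and T. Schiex. Optimal soft arc consistency. In *Proc. of IJCAI*, 2007.

[Geiger, 1968] D. Geiger. Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27, 1968.

[IMP dichotomy, 2026] A dichotomy theorem for CSP-based ideal membership. arXiv:2612.40016.

[Kolmogorov *et al.*, 2017] V. Kolmogorov, A. Krokhin, and M. Rolínek. The complexity of general-valued CSPs. *SIAM Journal on Computing*, 46(3), 2017.

[Larose *et al.*, 2009] B. Larose, M. Valeriote, and L. Zádori. Omitting types, bounded width and the ability to count. *International Journal of Algebra and Computation*, 19(5), 2009.

[Maróti and McKenzie, 2008] M. Maróti and R. McKenzie. Existence theorems for weakly symmetric operations. *Algebra Universalis*, 59, 2008.

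[Mastrolilli, 2019] M. Mastrolilli. The complexity of the ideal membership problem for constrained problems over the Boolean domain. In *Proc. of SODA*, 2019.

[Meyer and Opršal, 2025] S. Meyer and J. Opršal. A topological proof of the Hell–Nešetřil dichotomy. In *Proc. of SODA*, 2025.

[Polishchuk and Positselski, 2005] A. Polishchuk and L. Positselski. *Quadratic Algebras*. American Mathematical Society, 2005.

[Taylor, 1977] W. Taylor. Varieties obeying homotopy laws. *Canadian Journal of Mathematics*, 29, 1977.

[Thapper and Živný, 2017] J. Thapper and S. Živný. The power of Sherali-Adams relaxations for general-valued CSPs. *SIAM Journal on Computing*, 46(4), 2017.

[Tseitin, 1968] G. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

[Werner, 2007] T. Werner. A linear programming approach to max-sum problem: a review. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29(7), 2007.

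[Zhuk, 2020] D. Zhuk. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5), 2020.
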